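# Unequal weights remove the semidefinite constraint: global rates for gradient descent on wide factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring the variables turns non-negative least squares into an unconstrained problem that gradient flow solves globally at a guaranteed rate. For the semidefinite cone the matching substitution is $X=UU^\top$, but global rates for unperturbed gradient methods on it have required special structure, such as commuting, random or nearly isometric measurements. We show that no such structure is needed once $U$ is wide and its columns carry fixed unequal weights.

Let $X=UCU^\top\in\mathbb R^{N\times N}$, where $C$ is diagonal with entries spread over $[0,1]$. Consider any smooth convex loss that attains its minimum on the semidefinite cone. Gradient flow, started from scaled identity blocks or from a Gaussian matrix, reaches accuracy $\varepsilon$ in time $\widetilde O(\varepsilon^{-3/2})$. For suitable weights, width $\widetilde O(N\varepsilon^{-3/2})$ suffices. Gradient descent with a constant step size needs $\widetilde O(\varepsilon^{-3/2})$ steps if the minimizers form a bounded set, and $\widetilde O(\varepsilon^{-2})$ steps in general. For fixed smoothness, gradient and trace bounds, these counts depend on $N$ only logarithmically. We also obtain a polynomial rate for non-smooth losses with bounded stochastic subgradients. The proofs rest on a new inequality of Golden–Thompson type for ordered products of real matrices.

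## 1 INTRODUCTION

The study of overparametrized models has shown that a parametrization can take over the role of a constraint. Chou et al. (2025) made this precise for non-negative least squares (NNLS). They proved that gradient flow on $\|Ax^{\odot L}-b\|_2^2$, with $L\ge2$, solves NNLS at rate $O(1/t)$. Their result holds for every matrix $A$, every vector $b$ and every positive initialization. They also gave rates for a discretization, and proposed carrying the approach over to other constraints.

We take up this proposal for the cone of positive semidefinite matrices. The model problem is *semidefinite least squares*: given a linear map $\mathcal A$ from the symmetric $N\times N$ matrices to $\mathbb R^M$ and data $b\in\mathbb R^M$, find

$$X_+\in\operatorname*{arg\,min}_{X\succeq0}\ \ell(X),\qquad \ell(X)=\tfrac12\|\mathcal A(X)-b\|_2^2. \tag{SDLS}$$

This problem arises in phase retrieval, covariance estimation and state tomography. The standard first-order methods enforce the constraint through projections, matrix exponentials (Tsuda et al., 2005) or eigenvector computations (Hazan, 2008).

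The obvious reparametrization is $X=UU^\top$ (Burer and Monteiro, 2003). If the measurement matrices commute, gradient flow from a multiple of the identity reduces to the vector case (Gunasekar et al., 2017). In general it is not a mirror flow (Li et al., 2022), so the Bregman potential behind the NNLS analysis is lost. Landscape results do not replace that potential, since gradient descent can need exponential time to pass a sequence of strict saddles (Du et al., 2017). The available global rates therefore restrict the measurements or modify the algorithm, for example by injecting noise. Appendix A reviews this work.

We keep the algorithm and the generality of the loss, and change the parametrization. Fix weights $c_1,\dots,c_m\in[0,1]$, put $C=\operatorname{diag}(c_1,\dots,c_m)$, and define

$$\mathcal L:\mathbb R^{N\times m}\to\mathbb R,\qquad \mathcal L(U)=\tfrac12\,\ell(UCU^\top). \tag{1}$$

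The weights are not trained. With $X=UCU^\top$, the gradient is $\nabla\mathcal L(U)=\nabla\ell(X)\,UC$.

**Remark 1.1.** Let $u_j$ be the columns of $U$. Then $a^\top Xa=\sum_jc_j\langle u_j,a\rangle^2$. For rank-one measurements, (1) is therefore the training loss of a two-layer network with quadratic activation and a frozen output layer. Our results cover the case in which that layer is drawn uniformly from $[0,1]^m$ and the hidden layer is Gaussian.

Under gradient flow, column $j$ solves $u_j'=-c_j\nabla\ell(X(t))\,u_j$. All columns thus follow one linear equation, each with its own multiplier $c_j$. The solution operator is an entire function of that multiplier. A wide factorization controls this function on a whole interval, and complex analysis turns that control into a convergence rate.

### 1.1 Contribution and Outline

Let $\ell$ be convex and attain its minimum on the semidefinite cone. Assume that the weights and the initialization are spread in the sense of Definition 2.1, at a resolution that grows with the time horizon. We show the following.

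- For smooth $\ell$, gradient flow on (1) has error $\widetilde O(t^{-2/3})$ up to that horizon (Theorem 2.3). At infinite width the rate holds for all times (Corollary 2.4).
- For smooth $\ell$, constant-step gradient descent reaches accuracy $\varepsilon$ in $\widetilde O(\varepsilon^{-3/2})$ steps if the set of minimizers is bounded, and in $\widetilde O(\varepsilon^{-2})$ steps otherwise (Theorem 2.7). If $\ell$ is also strongly convex with a positive definite minimizer, a fixed width gives linear convergence (Corollary 2.9).
- With bounded stochastic subgradients and no smoothness, the expected average error after $K$ steps is $\widetilde O(K^{-1/4})$ (Theorem 2.10).

To our knowledge, these are the first polynomial global guarantees for unperturbed gradient descent on a semidefinite factorization that hold for all smooth convex losses with a minimizer. They need no commutativity, restricted isometry, low rank or spectral gap.

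The guarantees have three limits. The width generally grows with the target accuracy. The exponent $2/3$ is smaller than the exponent $1$ that Chou et al. obtain on the orthant. We make no claim about the unweighted factorization $UU^\top$.

Section 2 states the results and Section 3 discusses them. Complete proofs are in the appendices.

### 1.2 Notation

We write $\mathbb S^N$ for the real symmetric $N\times N$ matrices and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We set

$$\lambda_-(G)=\max\{0,-\lambda_{\min}(G)\},\qquad \log_+x=\max\{0,\log x\},\qquad \Delta(X)=\ell(X)-\ell(X_+).$$

The notation $\widetilde O$ hides logarithmic factors in the dimension, the horizon and the initialization scale. It treats the problem constants $\beta,\tau,\Gamma,D_0$ introduced below as fixed, and assumes $\|U_0\|_F^2\le\tau$.

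## 2 THEORETICAL RESULTS

We always assume (A) below. Except in Section 2.4, we also assume (S).

**(A)** The function $\ell:\mathbb S^N\to\mathbb R$ is convex and attains its minimum over $\{X\succeq0\}$ at $X_+$. The number $\tau>0$ satisfies $\operatorname{tr}X_+\le\tau$.

**(S)** The function $\ell$ is differentiable, and there is $\beta>0$ with $\|\nabla\ell(X)-\nabla\ell(Y)\|\le\beta\|X-Y\|_*$ for all $X,Y\in\mathbb S^N$.

For (SDLS) one can take $\beta=\max_{\|v\|_2=1}\|\mathcal A(vv^\top)\|_2^2$. Smoothness in the Frobenius norm implies (S) with the same constant.

The following condition says that every range of weights is carried by columns pointing in all directions.

**Definition 2.1.** Let $J\in\mathbb N$ and $\alpha>0$, and set

$$I_i=\Big[\sin^2\frac{\pi(i-1)}{2J},\ \sin^2\frac{\pi i}{2J}\Big],\qquad i=1,\dots,J.$$

Let $u_j^0$ be the columns of $U_0$. The pair $(C,U_0)$ is *$(J,\alpha)$-spread* if for every $i$ there is an index set $B_i$ such that $c_j\in I_i$ for all $j\in B_i$ and

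$$\alpha^2I\preceq\sum_{j\in B_i}u_j^0(u_j^0)^\top\preceq4\alpha^2I.$$

**Proposition 2.2.**

(i) *Identical initialization.* Let $m=JN$ and $U_0=\alpha[\,I\,|\cdots|\,I\,]$. Give the $i$-th block the weight $\sin^2\frac{\pi i}{2J}$. Then $(C,U_0)$ is $(J,\alpha)$-spread.

(ii) *Random initialization.* Let the $c_j$ be uniform on $[0,1]$ and the entries of $U_0$ be $\mathcal N(0,\sigma^2)$, all independent. Let $\delta\in(0,1)$ and
$$m\ge72J^2\big(N+\log(4J/\delta)\big).$$
With probability at least $1-\delta$, the pair is $(J,\alpha)$-spread for some $\alpha\ge\sigma$, and $\|U_0\|_F^2\le2mN\sigma^2$. If the $c_j$ follow the arcsine law on $[0,1]$, then $J^2$ can be replaced by $J$.

The event in (ii) does not depend on the loss.

### 2.1 Convergence rate of gradient flow

Put $X_0=U_0CU_0^\top$, and let $\Gamma>0$ satisfy

$$\Gamma\ge\|\nabla\ell(X_+)\|+\sqrt{2\beta\Delta(X_0)}. \tag{2}$$

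If $\|U_0\|_F^2\le\tau$, then $\Gamma=\frac32\|\nabla\ell(X_+)\|+2\beta\tau$ is admissible at every width (Lemma D.1). Our bounds use the non-decreasing function

$$\mathcal B(t)=2\|U_0\|_F^2+\inf_{r\ge2}\Big\{2\tau r\log_+\frac{16\tau r}{\alpha^2}+162\,\beta\tau^2t\,\frac{\log^2r}{r^2}\Big\}. \tag{3}$$

**Theorem 2.3.** Assume (A) and (S). Let $T>0$, and let $(C,U_0)$ be $(J,\alpha)$-spread with $J\ge80\max\{1,\Gamma T\}$. Then the flow $U'=-\nabla\mathcal L(U)$, $U(0)=U_0$, exists for all times, and $\ell$ is non-increasing along $X(t)=U(t)CU(t)^\top$. For $0<t\le T$,

$$\Delta(X(t))\le\frac{\mathcal B(t)}t\le\frac{2\|U_0\|_F^2}{t}+\frac{\tau r_t}{t}\Big(2\log_+\frac\tau{\alpha^2}+180\log^2r_t\Big),$$

where $r_t=2+(\beta\tau t)^{1/3}$.

*Proof sketch.* Write $G(s)=\nabla\ell(X(s))$. By convexity, $\int_0^t\Delta+\frac12\|U(t)\|_F^2$ is controlled by the largest eigenvalue of $-\int_0^tG$. Theorem 2.5 below bounds that eigenvalue by a multiple of $\log(2\|U(t)\|_F/\alpha)$ plus a small multiple of $\int_0^t\lambda_-(G)$. Smoothness gives $\lambda_-(G)\le\sqrt{2\beta\Delta}$, so both terms can be absorbed. See Appendix D.

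For example, take the identical initialization with $\alpha^2=\tau/(JN)$, and let $\varepsilon\le\beta\tau^2$. Accuracy $\varepsilon$ is then reached by time $T=\widetilde O(\beta^{1/2}\tau^2\varepsilon^{-3/2})$, with width $m=O(N(1+\Gamma T))$.

With a continuum of weights, no horizon has to be fixed.

**Corollary 2.4.** Assume (A) and (S), and let $\sigma>0$. For $c\in[0,1]$, let $U(t,c)\in\mathbb R^{N\times N}$ solve

$$\partial_tU(t,c)=-c\,\nabla\ell(X(t))\,U(t,c),\qquad U(0,c)=\sigma I,$$

where $X(t)=\int_0^1c\,U(t,c)U(t,c)^\top dc$. Then $\Delta(X(t))=O(t^{-2/3}\log^2t)$ as $t\to\infty$.

### 2.2 An inequality for ordered products

The tool behind all our results concerns arbitrary symmetric matrices, which need not be gradients. There are two settings.

**(a)** Let $G:[0,t]\to\mathbb S^N$ be piecewise continuous. For $z\in\mathbb C$, let $\Phi(z)$ be the value at time $t$ of the solution of $Y'(s)=-zG(s)Y(s)$, $Y(0)=I$. Set
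$$\Theta=\int_0^tG(s)\,ds,\qquad V=\int_0^t\lambda_-(G(s))\,ds.$$

**(b)** Let $G_0,\dots,G_{k-1}\in\mathbb S^N$ and $\eta>0$ satisfy $\eta\|G_i\|\le1$. Set $t=\eta k$ and
$$\Phi(z)=(I-z\eta G_{k-1})\cdots(I-z\eta G_0),\qquad\Theta=\eta\sum_{i<k}G_i,\qquad V=\eta\sum_{i<k}\lambda_-(G_i).$$

**Theorem 2.5.** In both settings, every $r\ge2$ satisfies

$$\lambda_{\max}(-\Theta)\le2r\,\log\max_{0\le c\le1}\|\Phi(c)\|+9V\,\frac{\log r}{r}. \tag{4}$$

*Proof sketch.* For a unit vector $v$, the function $p(z)=v^\top\Phi(z)v$ has $p(0)=1$ and $p'(0)=-v^\top\Theta v$. On the circle with diameter $[0,1]$, symmetry of the matrices gives $\log|p(z)|\le\frac32V|z|^2$. This bound vanishes to second order at the origin. Two applications of the maximum principle combine it with the bound on the diameter. See Appendix C.

**Remark 2.6.** If the matrices in (a) commute, then $\lambda_{\max}(-\Theta)=\log\|\Phi(1)\|$. This explains why one weight is enough on the orthant. In general, (4) is false with $\|\Phi(1)\|$ in place of the maximum. The dependence on $\sqrt V$ obtained by optimizing $r$ is also sharp up to logarithms. Appendix C.1 proves both statements.

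### 2.3 Convergence rate of gradient descent

Consider the iteration

$$U_{k+1}=U_k-\eta\nabla\mathcal L(U_k),\qquad X_k=U_kCU_k^\top.$$

Let
$$D_0=\sup\{\operatorname{tr}X:\ X\succeq0,\ \ell(X)\le\ell(X_0)\}.$$
By convexity, $D_0$ is finite exactly when the set of minimizers is bounded.

**Theorem 2.7.** Assume (A) and (S). Let $T>0$, and let $(C,U_0)$ be $(J,\alpha)$-spread with $J\ge80\max\{1,\Gamma T\}$. Choose a finite $D$ and a step size $\eta$ with

$$D\ge\min\{D_0,\,2\mathcal B(T)\},\qquad0<\eta\le\frac1{\Gamma+5\beta D}.$$

Then, for $1\le k\le T/\eta$,

$$\Delta(X_k)\le\frac{\mathcal B(\eta k)}{\eta k},\qquad\|U_k\|_F^2\le2\mathcal B(\eta k).$$

If $D\ge D_0$, the loss is non-increasing for all $k\ge0$.

*Proof sketch.* We repeat the argument for the flow in setting (b). An induction controls the loss and the norm of the iterates together. See Appendix E.

**Remark 2.8.** If $D_0<\infty$, the step size can be chosen independently of $T$. The error is then $\widetilde O(k^{-2/3})$ up to the horizon. If $D_0=\infty$, take $T=\widetilde O(\varepsilon^{-3/2})$ and $D=2\mathcal B(T)=\widetilde O(\varepsilon^{-1/2})$. This gives accuracy $\varepsilon$ after $\widetilde O(\varepsilon^{-2})$ steps.

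For non-degenerate problems, the width need not depend on the final accuracy.

**Corollary 2.9.** In Theorem 2.7, suppose that $\ell$ is $\mu$-strongly convex in the Frobenius norm and that $X_+\succeq\lambda I$, with $\mu,\lambda>0$. Let $D\ge D_0$. Suppose that $T=\eta k_0$, with $k_0\in\mathbb N$, satisfies $\mathcal B(T)/T\le\mu\lambda^2/32$. Then for all $k\ge k_0$,

$$\Delta(X_k)\le\frac{\mu\lambda^2}{32}\exp\Big(-\frac{2(k-k_0)}{k_0}\Big).$$

### 2.4 Convergence rate of stochastic gradient descent

Inequality (4) holds for every sequence of matrices, so it applies to each realization of a stochastic method. In this subsection we drop (S) and (2), and $\Gamma$ denotes a bound on the stochastic subgradients.

**Theorem 2.10.** Assume (A). Let $K\in\mathbb N$, and let the fixed pair $(C,U_0)$ be $(J,\alpha)$-spread with $J\ge80\sqrt K$. Consider

$$U_{k+1}=U_k-\eta\,G_kU_kC,\qquad\eta=\frac1{2\Gamma\sqrt K}.$$

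Suppose that the random matrices $G_k\in\mathbb S^N$ satisfy $\|G_k\|\le\Gamma$ almost surely, and that the conditional mean of $G_k$ given the past is a subgradient of $\ell$ at $X_k$. Then

$$\frac1K\sum_{k<K}\mathbb E\,\Delta(X_k)\le\frac{2\Gamma\|U_0\|_F^2}{\sqrt K}+\frac{\Gamma\tau}{K^{1/4}}\Big(8\log_+\frac\tau{\alpha^2}+5\log K+36\Big).$$

The proof is in Appendix F. The $G_k$ may be deterministic. The theorem thus covers the subgradient method for robust losses such as $\|\mathcal A(X)-b\|_1$, whenever their minimum is attained.

### 2.5 Low-rank recovery and other cones

For suitable measurements, non-negativity alone identifies a sparse vector. Semidefiniteness plays the same role for low-rank matrices. Say that $\mathcal A$ *identifies* $X_*\succeq0$ *with constant* $\kappa$ if

$$\|Z-X_*\|_F\le\kappa\|\mathcal A(Z-X_*)\|_2\qquad\text{for all }Z\succeq0. \tag{5}$$

Kabanava et al. (2016) derive inequalities of this type from null space properties. Their results include Gaussian rank-one measurements, with $M$ proportional to $N\operatorname{rank}X_*$.

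**Corollary 2.11.** Assume (5), and consider (SDLS) with $b=\mathcal A(X_*)+e$. Then a minimizer exists and $D_0<\infty$. Under the hypotheses of Theorem 2.7, for $1\le k\le T/\eta$,

$$\|X_k-X_*\|_F\le2\kappa\|e\|_2+\kappa\sqrt{\frac{2\mathcal B(\eta k)}{\eta k}}.$$

**Remark 2.12.** If a cone is the image of the semidefinite cone under a linear map $P$, our theorems apply to a convex loss $g$ on it through $\ell=g\circ P$, under the same assumptions on $\ell$. Examples are second-order cones, Hermitian semidefinite cones and cones of sums of squares.

Rectangular problems $\min_W g(W)+\gamma\|W\|_*$ with $\gamma>0$ are covered too. Take $\ell(X)=g(X_{12})+\frac\gamma2\operatorname{tr}X$, where $X_{12}$ is the off-diagonal block. The two problems are equivalent because $\|W\|_*=\min\{\frac12\operatorname{tr}X:X\succeq0,\ X_{12}=W\}$ (Recht et al., 2010).

## 3 CONCLUSION

An explicit quadratic reparametrization lets plain gradient descent solve smooth convex problems on the semidefinite cone, provided that a minimizer exists. The number of steps and the width are polynomial in $1/\varepsilon$. Width has a specific function in the proof: it samples one matrix product at many learning rates, and these samples recover information that non-commutativity hides at any single rate.

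Our widths are too large for the method to compete with specialized solvers. It would be valuable to know whether a bounded number of random weights already gives a polynomial rate. We also do not know whether the exponent $2/3$ is optimal for this parametrization. By Remark 2.6, an improvement would have to use more than the quantities in (4). Finally, we have not determined which minimizer is selected when there are several.

---

# Supplementary Material

Appendix A discusses related work. Appendix B treats spread initializations, and Appendix C proves the product inequality. Appendices D–F derive the convergence rates, and Appendix G treats recovery.

## A RELATED WORK — EXTENDED

### A.1 Reparametrization and matrix factorization

The link between Hadamard parametrizations and mirror descent was developed by Amid and Warmuth (2020) and Li et al. (2022), among others. Chou et al. (2025) used it to handle constraints. Li et al. also realize general mirror flows as reparametrized gradient flows by means of Nash's embedding theorem. That construction is not an explicit factorization and concerns continuous time.

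Wide factorizations have benign landscapes (Journée et al., 2010; Du and Lee, 2018), and gradient descent almost surely does not converge to a strict saddle (Lee et al., 2016). Polynomial escape times are available when the iterates are randomly perturbed (Jin et al., 2017).

Without perturbations, global rates are known under restricted isometry assumptions (Li et al., 2018; Stöger and Soltanolkotabi, 2021) and for Gaussian population losses (Martin et al., 2023). Josz and Ouyang (2026) and Ding (2026) study growth conditions that govern the behavior near minimizers. Zhang and Peyré (2026) prove exponential convergence for two-layer linear networks with two independent factors. Their product carries no semidefinite constraint, and for Gaussian initialization their rate is proportional to the initial variance.

For homogeneous two-layer networks of infinite width, Chizat and Bach (2018) show that a convergent flow with a fully supported initialization has an optimal limit. Bach and Chizat (2021) point out that this gives neither a running time nor a polynomial width. Our results supply both for quadratic activations with frozen, spread output weights. Chizat (2022) obtains quantitative results by comparing slowly moving particles with mirror descent. There the number of particles is in general exponential in the dimension.

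### A.2 Matrix inequalities

The closest predecessor of Theorem 2.5 is the multivariate Golden–Thompson inequality of Sutter et al. (2017). It bounds $\log\|\exp\sum_iH_i\|$ by an average of $\log\|\prod_i\exp((1+\mathrm is)H_i)\|$ over real $s$. We take from that work the idea of treating an ordered product as a holomorphic function of a common multiplier. Subharmonicity arguments for matrix products go back to Herman (1983).

Gradient descent provides the product only at real multipliers, so the inequality of Sutter et al. does not apply directly. Theorem 2.5 uses real multipliers only, at the price of the term involving $V$. We absorb that term by the self-bounding argument familiar from smooth online learning (Srebro et al., 2010).

## B SPREAD INITIALIZATIONS

*Proof of Proposition 2.2.* For (i), let $B_i$ be the $i$-th block.

For (ii), put $s=\sqrt{2\log(4J/\delta)}$ and $n=\lceil9(\sqrt N+s)^2\rceil$. Then $n\le36(N+\log(4J/\delta))$. The interval $I_i$ has length

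$$\sin\frac\pi{2J}\,\sin\frac{\pi(2i-1)}{2J}\ \ge\ \sin^2\frac\pi{2J}\ \ge\ J^{-2}.$$

The number of weights in $I_i$ is therefore binomial with mean at least $2n$. By Chernoff's bound, it is less than $n$ with probability at most $e^{-n/4}\le\delta/(4J)$.

Condition on weights for which every interval contains at least $n$ of them. Let $B_i$ consist of the first $n$ indices with $c_j\in I_i$. The singular values of a standard Gaussian $N\times n$ matrix lie within $\sqrt N+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Outside an event of probability $\delta/2$, all $J$ blocks thus have singular values in $[\frac23\sigma\sqrt n,\frac43\sigma\sqrt n]$. This is Definition 2.1 with $\alpha=\frac23\sigma\sqrt n\ge\sigma$.

Finally, the chi-squared tail bound gives
$$\mathbb P\big(\|U_0\|_F^2>2mN\sigma^2\big)\le e^{-mN/8}\le\delta/4.$$
The three failure probabilities sum to at most $\delta$. Under the arcsine law each $I_i$ has probability $1/J$, and the same proof applies. ∎

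The next lemma shows that the trained columns control the solution operator on all of $[0,1]$. It is deterministic, so $\Phi$ may depend on the initialization.

**Lemma B.1.** Let $\Phi:\mathbb C\to\mathbb C^{N\times N}$ be entire and real on $\mathbb R$, with $\Phi(0)=I$ and $\|\Phi(z)\|\le e^{W|z|}$. Let $(C,U_0)$ be $(J,\alpha)$-spread with $J\ge80\max\{1,W\}$, and let $U$ have columns $\Phi(c_j)u_j^0$. Then

$$\max_{0\le c\le1}\|\Phi(c)\|\le\frac{2\|U\|_F}\alpha.$$

*Proof.* Call the maximum $R$, so that $R\ge1$. Put $\Psi(\theta)=\Phi(\sin^2(\theta/2))$ and $d=2\max\{1,W\}$.

For $|\operatorname{Im}\theta|\le1$ we have $|\sin^2(\theta/2)|\le\cosh^2(1/2)<2$, and hence $\|\Psi(\theta)\|\le e^d$. On the real line, $\|\Psi\|\le R$. Hadamard's three-lines theorem gives

$$\|\Psi(\theta)\|\le R^{1-y}e^{dy}\le eR\qquad\text{for }y=|\operatorname{Im}\theta|\le1/d.$$

Choose $\theta_*\in[0,\pi]$ with $\|\Psi(\theta_*)\|=R$, and expand $\Psi(\theta)=\sum_{n\ge0}\Psi_n(\theta-\theta_*)^n$. Cauchy's estimate yields $\|\Psi_n\|\le eRd^n$.

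Pick $i$ with $\sin^2(\theta_*/2)\in I_i$. For $j\in B_i$ we can write $c_j=\sin^2(\theta_j/2)$ with $|\theta_j-\theta_*|\le\pi/J$. Let $a$ be a unit vector with $\|\Psi_0^\top a\|_2=R$. Then

$$\big(a^\top\Phi(c_j)u_j^0\big)_{j\in B_i}=\sum_{n\ge0}\big((\theta_j-\theta_*)^n\,a^\top\Psi_nu_j^0\big)_{j\in B_i}.$$

By Definition 2.1, the term with $n=0$ has Euclidean norm at least $\alpha R$. The $n$-th term has norm at most $2\alpha eR(\pi d/J)^n$. Since $\pi d/J\le\pi/40<1/12$, we conclude that

$$\|U\|_F\ge\|U^\top a\|_2\ge\alpha R\Big(1-\frac{2e}{11}\Big)\ge\frac{\alpha R}2.\qquad∎$$

## C PROOF OF THEOREM 2.5

We use the extended maximum principle in the following form (Ransford, 1995, Theorem 3.6.9). Let $g$ be subharmonic and bounded above on an open quadrant or half-disc. If $\limsup g\le0$ at all but finitely many boundary points, counting $\infty$ where relevant, then $g\le0$.

**Lemma C.1.** Let $p$ be entire and real on $\mathbb R$, with $p(0)=1$. Let $\Lambda,A\ge0$ satisfy

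$$|p(c)|\le e^\Lambda\quad(0\le c\le1),\qquad|p(z)|\le e^{A\operatorname{Re}z}\quad(|z|^2=\operatorname{Re}z).$$

Then $p'(0)\le2r\Lambda+6A(\log r)/r$ for every $r\ge2$.

*Proof.* Put $q(w)=p(1/(1+w))$. This function is holomorphic and bounded on the closed right half-plane. The hypotheses become

$$\log|q(x)|\le\Lambda\quad(x\ge0),\qquad\log|q(\mathrm iy)|\le\frac A{1+y^2}\quad(y\in\mathbb R). \tag{6}$$

*Step 1: a bound on a large half-circle.* On the first quadrant, define

$$h(w)=\frac2\pi\operatorname{Im}\frac{\log w}{1-w^2}.$$

The singularity at $w=1$ is removable. The function $h$ is harmonic and tends to zero at infinity. It is bounded near zero, because there $\operatorname{Im}(1-w^2)^{-1}=O(|w|^2)$. Its boundary values are $h(x)=0$ for $x>0$ and $h(\mathrm iy)=1/(1+y^2)$ for $y>0$.

By (6) and the maximum principle, $\log|q|\le\Lambda+Ah$ on the quadrant. For $|w|=r\ge2$,

$$|h(w)|\le\frac{1+\frac2\pi\log r}{r^2-1}\le\frac{3\log r}{r^2}.$$

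Since $|q(\bar w)|=|q(w)|$, it follows that

$$\log|q(w)|\le\Lambda+\frac{3A\log r}{r^2}\qquad(|w|=r,\ \operatorname{Re}w\ge0). \tag{7}$$

*Step 2: the derivative.* On the half-disc $\{|\xi|<1,\ \operatorname{Re}\xi>0\}$, consider the subharmonic function

$$g(\xi)=\log\Big|p\Big(\frac\xi{\xi+r}\Big)\Big|+\frac A{r^2}\operatorname{Re}(\xi^2).$$

It is bounded above, and its first term equals $\log|q(r/\xi)|$. For $\xi=\mathrm is$, inequality (6) gives

$$g(\mathrm is)\le\frac{As^2}{s^2+r^2}-\frac{As^2}{r^2}\le0.$$

On the circular arc, (7) gives $g\le M_r:=\Lambda+A(1+3\log r)/r^2$.

The function $\frac4\pi\operatorname{Re}\arctan\xi$ is bounded and harmonic on the half-disc. It equals $0$ on the open diameter and $1$ on the open arc. The maximum principle therefore yields $g(x)\le\frac4\pi M_r\arctan x$ for $0<x<1$.

As $x\downarrow0$ we have $g(x)=p'(0)x/r+O(x^2)$. Hence

$$p'(0)\le\frac4\pi rM_r\le2r\Lambda+6A\frac{\log r}r,$$

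where we used $\frac4\pi(3+1/\log2)<6$. ∎

*Proof of Theorem 2.5.* In both settings $\Phi$ is entire and real on $\mathbb R$, with $\Phi(0)=I$ and $\Phi'(0)=-\Theta$. In (a) this follows from the Picard series. We claim that

$$\|\Phi(z)\|\le\exp\big(\tfrac32V\operatorname{Re}z\big)\qquad\text{whenever }|z|^2=\operatorname{Re}z. \tag{8}$$

In setting (a), every complex solution of $y'=-zGy$ satisfies

$$\frac d{ds}\|y\|_2^2=-2\operatorname{Re}z\ \,y^*Gy\le2\operatorname{Re}z\ \lambda_-(G)\|y\|_2^2.$$

Grönwall's lemma gives (8).

In setting (b), the matrix $I-z\eta G_i$ is normal. Each eigenvalue $x\in[-1,1]$ of $\eta G_i$ satisfies

$$|1-zx|^2=1+(x^2-2x)\operatorname{Re}z\le1+3\max\{0,-x\}\operatorname{Re}z.$$

Thus $\|I-z\eta G_i\|\le\exp(\frac32\eta\lambda_-(G_i)\operatorname{Re}z)$. Multiplying these bounds gives (8).

Now let $v$ be a real unit eigenvector of $-\Theta$ for its largest eigenvalue. Lemma C.1 with

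$$p(z)=v^\top\Phi(z)v,\qquad A=\tfrac32V,\qquad\Lambda=\log\max_{0\le c\le1}\|\Phi(c)\|$$

yields (4). ∎

### C.1 Proof of Remark 2.6

Let $Y=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $0<\delta\le1$. Let $G$ take the values

$$Y/2,\qquad Z/2,\qquad-Y/2,\qquad-(1+\delta)Z/2$$

on four consecutive unit intervals, and repeat this cycle $K$ times. Then $\lambda_{\max}(-\Theta)=\delta K/2$ and $2K\le V\le5K/2$.

With $s=c/2$, we have $\Phi(c)=P(c)^K$, where $P(c)=e^{(1+\delta)sZ}e^{sY}e^{-sZ}e^{-sY}$. This matrix has determinant one. Using $YZ=-ZY$, one finds

$$\operatorname{tr}P(c)=2\cosh(\delta s)-4\sinh((1+\delta)s)\sinh^3s.$$

First take $\delta=1$. Then $0<\operatorname{tr}P(1)<2$, so the powers of $P(1)$ are bounded. If (4) held with $\|\Phi(1)\|$ in place of the maximum, the choice $r=\sqrt K$ would give $K=O(\sqrt K\log K)$, which is false.

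Next take $\delta=K^{-1/2}$. For $0\le c\le1$,

$$0<\operatorname{tr}P(c)\le2+2\delta^2s^2-4s^4\le2+\delta^4/4\le2\cosh(\delta^2).$$

The spectral radius of $P(c)$ is therefore at most $e^{1/K}$. Since $\|P(c)\|\le e^{5/2}$, Schur triangularization gives $\max_c\|\Phi(c)\|=O(K)$. The left side of (4) equals $\sqrt K/2$, and the right side at $r=\sqrt K$ is $O(\sqrt K\log K)$. ∎

## D PROOFS OF THEOREM 2.3 AND COROLLARY 2.4

We first record what smoothness gives.

**Lemma D.1.** Assume (A) and (S). Every $X\succeq0$ satisfies

$$\lambda_-(\nabla\ell(X))\le\sqrt{2\beta\Delta(X)}.$$

If also $\ell(X)\le\ell(X_0)$, then $\|\nabla\ell(X)\|\le\Gamma$. If $\|U_0\|_F^2\le\tau$, then $\Gamma=\frac32\|\nabla\ell(X_+)\|+2\beta\tau$ satisfies (2).

*Proof.* Put $G_+=\nabla\ell(X_+)$. Optimality gives $G_+\succeq0$ and $\langle G_+,X_+\rangle=0$. The standard inequality for smooth convex functions (Nesterov, 2018, Theorem 2.1.5) reads

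$$\Delta(X)\ge\langle G_+,X-X_+\rangle+\frac1{2\beta}\|\nabla\ell(X)-G_+\|^2.$$

The first term on the right is non-negative. Thus $\|\nabla\ell(X)-G_+\|\le\sqrt{2\beta\Delta(X)}$, which proves the first two claims.

For the last claim, $\operatorname{tr}X_0\le\|U_0\|_F^2\le\tau$. So (S) gives $\Delta(X_0)\le\tau\|G_+\|+2\beta\tau^2$, and hence $2\beta\Delta(X_0)\le(\frac12\|G_+\|+2\beta\tau)^2$. ∎

The next lemma takes the place of the Bregman potential.

**Lemma D.2.** Consider setting (a) or (b), with all matrices $G(s)$ or $G_i$ of norm at most $\Gamma$. Let $(C,U_0)$ be $(J,\alpha)$-spread with $J\ge80\max\{1,\Gamma t\}$, and let $U$ have columns $\Phi(c_j)u_j^0$. Then, for every $r\ge2$,

$$-\langle\Theta,X_+\rangle\le\frac14\|U\|_F^2-\tau+\tau r\log_+\frac{16\tau r}{\alpha^2}+9\tau V\frac{\log r}r.$$

*Proof.* We have $\|\Phi(z)\|\le e^{\Gamma t|z|}$, so Lemma B.1 applies. The right side of (4) is non-negative, $X_+\succeq0$ and $\operatorname{tr}X_+\le\tau$. Theorem 2.5 therefore gives

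$$-\langle\Theta,X_+\rangle\le\tau r\log\frac{4\|U\|_F^2}{\alpha^2}+9\tau V\frac{\log r}r.$$

Applying $\log x\le x-1$ to $x=\|U\|_F^2/(4\tau r)$ yields

$$\tau r\log\frac{4\|U\|_F^2}{\alpha^2}\le\frac14\|U\|_F^2-\tau r+\tau r\log\frac{16\tau r}{\alpha^2}.$$

The claim follows since $r\ge1$. ∎

**Lemma D.3.** In the situation of Lemma D.2, suppose that $S\ge0$ satisfies

$$V\le\sqrt{2\beta tS},\qquad S+\tfrac12\|U\|_F^2\le\|U_0\|_F^2+\tau-\langle\Theta,X_+\rangle. \tag{9}$$

Then $S+\frac12\|U\|_F^2\le\mathcal B(t)$.

*Proof.* Young's inequality gives

$$9\tau V\frac{\log r}r\le\frac S2+81\beta\tau^2t\frac{\log^2r}{r^2}.$$

Combining this with (9) and Lemma D.2, we get

$$\frac S2+\frac14\|U\|_F^2\le\|U_0\|_F^2+\tau r\log_+\frac{16\tau r}{\alpha^2}+81\beta\tau^2t\frac{\log^2r}{r^2}.$$

Multiply by two and take the infimum over $r\ge2$. ∎

*Proof of Theorem 2.3.* The field $\nabla\mathcal L$ is locally Lipschitz, and

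$$\frac d{dt}\ell(X(t))=-2\|U'(t)\|_F^2.$$

So the loss is non-increasing and $\|U(t)-U_0\|_F\le\sqrt{t\Delta(X_0)/2}$. In particular, the flow exists for all times.

Fix $t\in(0,T]$, and use setting (a) with $G(s)=\nabla\ell(X(s))$. The columns of $U(t)$ are $\Phi(c_j)u_j^0$. Put $S=\int_0^t\Delta(X(s))\,ds$. Lemma D.1 and the Cauchy–Schwarz inequality give $\|G(s)\|\le\Gamma$ and $V\le\sqrt{2\beta tS}$.

By convexity, $\langle G,X-X_+\rangle\ge\Delta(X)$. Hence

$$\frac d{ds}\,\frac12\|U\|_F^2=-\langle G,X\rangle\le-\Delta(X)-\langle G,X_+\rangle.$$

Integrating proves the second inequality in (9). Lemma D.3 and monotonicity of the loss now give

$$t\,\Delta(X(t))\le S\le\mathcal B(t).$$

For the explicit bound, take $r=r_t$ in (3). Then $\beta\tau t\le r^3$, and $2\log(16r)\le18\log^2r$ because $r\ge2$. ∎

*Proof of Corollary 2.4.* The equation is the gradient flow of $\frac12\ell(X)$ in the Hilbert space $L^2([0,1];\mathbb R^{N\times N})$. The proofs of Lemma B.1 and Theorem 2.3 remain valid when sums over columns are replaced by integrals over $c$ of sums over the $N$ columns.

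Every $I_i$ contains a subinterval of length $J^{-2}$. On it, the initial Gram matrix integrates to $\sigma^2J^{-2}I$. The initialization is thus $(J,\sigma/J)$-spread for every $J$, and its squared norm is $N\sigma^2$.

For each $t$, apply the theorem with $T=t$ and $J=\lceil80\max\{1,\Gamma t\}\rceil$. Then $\log_+(\tau/\alpha^2)=O(\log t)$, and the rate follows. ∎

## E DISCRETE ANALYSIS: PROOFS OF THEOREM 2.7 AND COROLLARY 2.9

Write $G_k=\nabla\ell(X_k)$, $H_k=G_kU_kC$ and $\Delta_k=\Delta(X_k)$.

**Lemma E.1.** If $\|G_k\|\le\Gamma$, $\operatorname{tr}X_k\le D$ and $\eta\le(\Gamma+5\beta D)^{-1}$, then

$$\Delta_{k+1}\le\Delta_k-\eta\|H_k\|_F^2. \tag{10}$$

*Proof.* We have

$$X_{k+1}-X_k=-\eta\big(H_kCU_k^\top+U_kCH_k^\top\big)+\eta^2H_kCH_k^\top.$$

Since $0\preceq C\preceq I$, this gives

$$\langle G_k,X_{k+1}-X_k\rangle\le(-2\eta+\eta^2\Gamma)\|H_k\|_F^2.$$

Moreover, $\|U_kC\|_F^2\le\operatorname{tr}X_k\le D$ and $\eta\|H_k\|_F\le\eta\Gamma\sqrt D\le\sqrt D$. Hence

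$$\|X_{k+1}-X_k\|_*\le3\eta\sqrt D\,\|H_k\|_F.$$

Assumption (S) now yields

$$\Delta_{k+1}\le\Delta_k-\eta\big(2-\eta\Gamma-\tfrac92\eta\beta D\big)\|H_k\|_F^2.$$

The factor in parentheses is at least one. ∎

*Proof of Theorem 2.7.* Put $S_k=\eta\sum_{i<k}\Delta_i$. We show by induction on $k\le T/\eta$ that (10) holds at all steps $i<k$ and that

$$S_k+\tfrac12\|U_k\|_F^2\le\mathcal B(\eta k). \tag{11}$$

The case $k=0$ is clear. Assume the claim for $k$, and let $\eta(k+1)\le T$.

*Descent.* We have $\Delta_i\le\Delta_0$ for $i\le k$, so $\|G_i\|\le\Gamma$ by Lemma D.1. Furthermore, $\operatorname{tr}X_k\le D_0$, and (11) gives $\operatorname{tr}X_k\le\|U_k\|_F^2\le2\mathcal B(T)$. Thus $\operatorname{tr}X_k\le D$, and Lemma E.1 proves (10) at step $k$. Summing gives

$$\eta\sum_{i\le k}\|H_i\|_F^2\le\Delta_0. \tag{12}$$

*The bound (11).* Use setting (b) with $G_0,\dots,G_k$ and $t=\eta(k+1)$. The columns of $U_{k+1}$ are $\Phi(c_j)u_j^0$. Lemma D.1 and the Cauchy–Schwarz inequality give $V\le\sqrt{2\beta tS_{k+1}}$. For each $i\le k$, convexity yields

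$$\begin{aligned}\tfrac12\|U_{i+1}\|_F^2-\tfrac12\|U_i\|_F^2&=-\eta\langle G_i,X_i\rangle+\tfrac{\eta^2}2\|H_i\|_F^2\\&\le-\eta\Delta_i-\eta\langle G_i,X_+\rangle+\tfrac{\eta^2}2\|H_i\|_F^2.\end{aligned}$$

Summing and using (12), we obtain

$$S_{k+1}+\tfrac12\|U_{k+1}\|_F^2\le\tfrac12\|U_0\|_F^2+\tfrac\eta2\Delta_0-\langle\Theta,X_+\rangle.$$

Also,

$$\eta\Delta_0\le\eta\langle G_0,X_0-X_+\rangle\le\eta\Gamma(\operatorname{tr}X_0+\tau)\le\|U_0\|_F^2+\tau.$$

So (9) holds, and Lemma D.3 gives (11) for $k+1$. This completes the induction.

Since $S_k\ge\eta k\Delta_k$, inequality (11) implies both stated bounds. If $D\ge D_0$, then Lemmas D.1 and E.1 apply at every step by induction, so the loss is non-increasing for all $k$. ∎

*Proof of Corollary 2.9.* Put $\rho^2=2\mathcal B(T)$. Theorem 2.7 gives $\|U_{k_0}\|_F\le\rho$. It also gives (10) at every step, and

$$\Delta_k\le\mathcal B(T)/T\le\mu\lambda^2/32\qquad(k\ge k_0).$$

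By strong convexity, $\|X_k-X_+\|_F\le\lambda/4$ for these $k$. In particular, $X_k\succeq\frac\lambda2I$.

Suppose that $k\ge k_0$ and $\|U_k\|_F\le2\rho$. Every unit vector $v$ satisfies

$$\frac\lambda2\le v^\top U_kCU_k^\top v\le2\rho\,\|CU_k^\top v\|_2.$$

Strong convexity also gives $\|G_k\|_F^2\ge2\mu\Delta_k$. Therefore

$$\|H_k\|_F^2\ge\frac{\lambda^2}{16\rho^2}\|G_k\|_F^2\ge\frac{\mu\lambda^2}{16\mathcal B(T)}\Delta_k\ge\frac2T\Delta_k.$$

Together with (10), this implies

$$\Delta_{k+1}\le e^{-2/k_0}\Delta_k,\qquad\eta\|H_k\|_F\le\sqrt{2T}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$

The second inequality telescopes. As long as the bound $\|U_k\|_F\le2\rho$ holds, the total distance travelled after step $k_0$ is at most $\sqrt{2T\Delta_{k_0}}\le\rho$. By induction, the bound holds for all $k\ge k_0$. The first inequality then proves the corollary. ∎

## F PROOF OF THEOREM 2.10

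Let $Q_k=\frac12\|U_k\|_F^2$ and $r=2K^{1/4}$, and set

$$A=Q_0+\tau r\log_+\frac{16\tau r}{\alpha^2}+\frac92\tau\sqrt K\,\frac{\log r}r.$$

Since $\eta^2\Gamma^2=1/(4K)$, each step satisfies

$$Q_{i+1}\le Q_i-\eta\langle G_i,X_i\rangle+\frac{Q_i}{4K}.$$

For $k\le K$, Lemma D.2 applies to almost every realization of $G_0,\dots,G_{k-1}$, with $V\le\Gamma\eta k\le\sqrt K/2$. Summing the last display and using that lemma gives

$$\eta\sum_{i<k}\langle G_i,X_i-X_+\rangle+\frac{Q_k}2\le A+\frac1{4K}\sum_{i<k}Q_i.$$

All these random variables are bounded. Conditioning on the past shows that $\mathbb E\langle G_i,X_i-X_+\rangle\ge\mathbb E\,\Delta(X_i)\ge0$. With $\bar Q=\max_{k\le K}\mathbb EQ_k$, we obtain

$$\eta\sum_{i<k}\mathbb E\,\Delta(X_i)+\frac{\mathbb EQ_k}2\le A+\frac{\bar Q}4.$$

Taking the maximizing $k$ gives $\bar Q\le4A$. Taking $k=K$ then gives

$$\frac1K\sum_{i<K}\mathbb E\,\Delta(X_i)\le\frac{2A}{\eta K}=\frac{4\Gamma A}{\sqrt K}.$$

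Our choice of $r$ yields

$$A\le Q_0+\tau K^{1/4}\Big(2\log_+\frac\tau{\alpha^2}+\frac54\log K+9\Big),$$

which proves the theorem. ∎

## G APPLICATION TO LOW-RANK RECOVERY

*Proof of Corollary 2.11.* By (5), every $Z\succeq0$ satisfies

$$\|Z-X_*\|_F\le\kappa\big(\sqrt{2\ell(Z)}+\|e\|_2\big).$$

The sublevel sets of $\ell$ in the semidefinite cone are therefore compact. Hence a minimizer exists and $D_0<\infty$.

Since $\ell(X_+)\le\ell(X_*)=\frac12\|e\|_2^2$, we have

$$\sqrt{2\ell(X_k)}\le\|e\|_2+\sqrt{2\Delta(X_k)}.$$

Take $Z=X_k$ and apply Theorem 2.7. ∎
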